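# ESTIMATING STATISTICAL SIMILARITY AMONG MANY PRODUCT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The statistical similarity of distributions $P_1,\dots,P_m$, also called their Doeblin coefficient, is $\sum_x\min_iP_i(x)$. It has a fully polynomial approximation scheme for two products of Bernoulli trials, but the known methods extend only at a cost exponential in $m$. We give a fully polynomial randomized approximation scheme (FPRAS) for arbitrarily many product distributions whose odds ratios are bounded. If the log-odds of each coordinate vary by at most $C$ across the distributions, the running time depends on $m$ as $m^{O(1+C^2)}$. The exponent is optimal up to a constant factor under Gap-ETH, and without a bound on $C$ there is no FPRAS unless $\mathsf{NP}=\mathsf{RP}$.

The algorithm comes from a general theorem on log-concave sampling over the Boolean cube. Glauber dynamics has polynomial relaxation time, under every external field, whenever the potential is a maximum of polynomially many affine functions with bounded coefficients. The same theorem gives an FPRAS for counting the solutions of any number of masked knapsack constraints, provided that their linear relaxation has linear slack.

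## 1 INTRODUCTION

For distributions $P_1,\dots,P_m$ on a finite set, let
$$s(P_1,\dots,P_m):=\sum_x\min_{i\in[m]}P_i(x).$$
When $m=2$ this is the *statistical similarity* $1-d_{\mathrm{TV}}(P_1,P_2)$, and we keep that name for every $m$.

The interpretations that motivate the case $m=2$ all persist (Makur & Singh, 2023). The similarity is the largest probability of $X_1=\dots=X_m$ over couplings with $X_i\sim P_i$. It is the best constant in Doeblin's minorization condition, and the largest erasure probability of an erasure channel from which the channel $i\mapsto P_i$ can be simulated. It is also a Bayes risk. An observer who sees a sample from a uniformly chosen $P_i$, and must name a hypothesis that did not generate it, errs with probability $s/m$ under the best rule.

Anonymous (n.d.) asked whether the similarity of two product distributions can be approximated to relative error. Their approach passes through a counting problem with several linear constraints of mixed signs, called multidimensional #MASKEDKNAPSACK, and they close by asking for extensions and lower bounds. Bhattacharyya et al. (2025) give a deterministic approximation scheme for two distributions by discretizing the likelihood ratio.

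Both approaches keep one running total per distribution or constraint, so their state spaces are exponential in $m$. Sampling from a single $P_i$ does not help, since the similarity is typically exponentially small in the dimension. Nor is the similarity of a family determined by the similarities of its pairs. This leads to the following question.

*When can the similarity of $m$ product distributions be estimated in time polynomial in $m$?*

### 1.1 OUR RESULTS

Let $P_i$ have Bernoulli parameters $p_{i,1},\dots,p_{i,n}\in(0,1)$, given as ratios of $\ell$-bit integers. We assume $m\ge2$. The *spread* of the family is
$$C:=\max_{i,i',j}\ \ln\frac{p_{i,j}(1-p_{i',j})}{(1-p_{i,j})p_{i',j}}.$$
For example, parameters in $[0.01,0.99]$ give constant spread. Bounded spread also allows parameters arbitrarily close to $0$ or $1$.

**Theorem 1.** *There is a randomized algorithm that, given $m$ product distributions of spread $C$ and $\varepsilon\in(0,1)$, outputs a $(1+\varepsilon)$-multiplicative approximation of their similarity with probability at least $3/4$. Its running time is*
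$$\mathrm{poly}(n,\ell,1/\varepsilon)\cdot m^{O(1+C^2)},$$
*where the polynomial and the implied constant are universal.*

The proof has three steps. We first associate with a potential $f:\{-1,1\}^n\to\mathbb R$ a parameter called its *dual size* (Definition 8). It bounds the total variance of a martingale of subgradients of $f$ when one coordinate is inspected at each step.

**Proposition 2.** *The following potentials have dual size at most $D$.*

1. *A maximum of $m$ affine functions such that, for each $j$, the coefficients of $x_j$ lie in an interval of length $2\rho$. Here $D=2\rho^2\ln m$.*
2. *The potential $-\ln\min_iP_i(x)$ of a family of spread $C$. Here $D=C^2(\ln m)/8$.*
3. *The potential $h(\sum_jx_jv_j)$, where $h$ is convex and $1$-Lipschitz on a Euclidean space of any dimension, and $\|v_j\|_2\le\rho$. Here $D=\rho^2$.*

The second step is the main one. Let $Z(y):=\sum_xe^{\langle y,x\rangle-f(x)}$. Fix $\delta:=1/20$, and define
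$$(H\varphi)(y):=e^{-n\delta/2}\,\mathbf E\,\varphi(y+\sqrt\delta N),\qquad N\sim\mathcal N(0,I_n).$$
Then $HZ=Z$. We approximate $\ln Z$ by a function whose curvature is bounded above by an absolute constant, while retaining one side of this identity.

**Proposition 3.** *If $f$ has dual size at most $D$, there is a function $W:\mathbb R^n\to\mathbb R$ such that*

1. $\ln Z-405D\le W\le\ln Z$;
2. $W(y)-\frac52\|y\|_2^2$ *is concave*;
3. $e^W\le He^W$.

The third step converts this into a mixing bound.

**Theorem 4.** *If $f$ has dual size at most $D$, then for every $y\in\mathbb R^n$ the Glauber dynamics for $\nu_y(x)\propto e^{\langle y,x\rangle-f(x)}$ has relaxation time at most $(2n)^{O(1)}e^{O(D)}$.*

There is no high-temperature or smoothness assumption here. Every pair of variables may interact with constant strength. The resulting exponent in Theorem 1 has the correct order.

**Theorem 5.** *Assume randomized Gap-ETH. There are constants $\alpha,C_0>0$ such that, for every fixed $C\ge C_0$, no randomized algorithm approximates the similarity of families of spread at most $C$ within a factor $2$ in time $\mathrm{poly}(n,\ell)\,m^{\alpha C^2}$. Assuming only $\mathsf{NP}\ne\mathsf{RP}$, there is no FPRAS for unrestricted spread.*

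Finally, we return to multidimensional #MASKEDKNAPSACK. The task is to count the $x\in\{0,1\}^n$ satisfying
$$\sum_ja_{i,j}(x_j\oplus u_{i,j})\le b_i\qquad(i\in[m]),$$
where the weights $a_{i,j}$ are nonnegative integers and $u_{i,j}\in\{0,1\}$. For fractional $x_j$, read $x_j\oplus0=x_j$ and $x_j\oplus1=1-x_j$. An instance has *slack* $\gamma\in(0,1]$ if some point of $[0,1]^n$ satisfies all the constraints with each $b_i$ lowered by $\gamma n\max_ja_{i,j}$.

**Theorem 6.** *Given $\gamma$ and an instance of slack $\gamma$ and bit length $L$, the number of solutions can be approximated within a factor $1+\varepsilon$ in randomized time $\mathrm{poly}(L,1/\varepsilon)\,m^{O(1/\gamma^2)}$.*

The count is for the original capacities, and the solutions may form an exponentially small fraction of the cube.

### 1.2 RELATED WORK

The scheme of Bhattacharyya et al. (2025) is deterministic and allows arbitrary parameters when $m=2$, so Theorem 1 does not subsume it. Recent work on total variation distance treats two distributions of richer form, such as mixtures and weighted tree automata (Feng et al., 2026; Bhattacharyya et al., 2026). We know of no earlier approximation scheme for the similarity that is polynomial in $m$.

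For unmasked knapsack constraints, Dyer (2003), Morris & Sinclair (2004), and Gopalan et al. (2010) give approximation schemes for constant $m$, without a slack assumption. Theorem 4 of Anonymous (n.d.) asserts the same with masks. As stated, it would imply $\mathsf P=\mathsf{NP}$: the two masked constraints $\sum_ja_jx_j\le b$ and $\sum_ja_j(1-x_j)\le\sum_ja_j-b$ encode SUBSET SUM. Some hypothesis is therefore necessary in Theorem 6. We do not use that assertion.

Eldan & Shamir (2020) observe that every function on the cube has a convex extension, so convexity must be quantified. They assume a uniform upper bound on $\nabla^2\ln Z$. Covariance bounds of this kind underlie mixing proofs by stochastic localization (Eldan, 2013; Chen & Eldan, 2022). Used in that way, a bound of order $D$ would give only $n^{O(D)}$, which is quasi-polynomial in our application. Proposition 3 lets us pay the factor $e^{O(D)}$ once. Other sampling results for dense models require a small Hessian (Anari et al., 2023) or approximately low-rank quadratic interactions (Koehler et al., 2022).

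Several ingredients are borrowed. The localization process is Eldan's, and Davies et al. (2026) use an approximate localization process to prove weak Poincaré inequalities for spin glasses. Propagating gradient bounds along a diffusion is the method of Bakry & Émery (1985). Bounding the variation of a martingale by a concave potential is classical; see Neyman (2013) for the case of entropy. The last step in constructing $W$ is a variant of the Moreau envelope. The new ingredient is the system of certificates in Section 4.

### 1.3 PAPER ORGANIZATION

Section 2 collects definitions and standard facts. Sections 3, 4, and 5 establish Proposition 2, Proposition 3, and Theorem 4. Section 6 contains the proofs of Theorems 1 and 5, and Section 7 that of Theorem 6. Open questions are in Section 8 and pseudocode is in Appendix A.

## 2 PRELIMINARIES

We identify $\{0,1\}$ with $\{-1,1\}$ and write $\mathbf e_j$ for the $j$-th unit vector. An FPRAS outputs a $(1+\varepsilon)$-multiplicative approximation with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$. Throughout,
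$$\Lambda(t):=\ln(2\cosh t),\qquad V(t):=\Lambda''(t)=1-\tanh^2t.$$

### 2.1 GLAUBER DYNAMICS

Glauber dynamics for a positive distribution $\nu$ on $\{-1,1\}^n$ resamples a uniformly chosen coordinate given the others. Let
$$\mathcal E_\nu(\varphi):=\sum_j\mathbf E_\nu\,\mathrm{Var}_\nu(\varphi\mid x_{-j}).$$
The *Poincaré constant* $\Gamma(\nu)$ is the least $\Gamma$ such that $\mathrm{Var}_\nu\varphi\le\Gamma\,\mathcal E_\nu(\varphi)$ for all $\varphi$. The relaxation time is $n\Gamma(\nu)$.

**Fact 7.**

1. From any start, Glauber dynamics is within total variation distance $\eta$ of $\nu$ after $\lceil n\Gamma(\nu)\ln(1/(\eta\min_x\nu(x)))\rceil$ steps.
2. If flipping one coordinate changes the conditional law of any other by at most $1/(2n)$ in total variation, then $\Gamma(\nu)\le2$.
3. If $\max(\nu/\nu')\le M\min(\nu/\nu')$, then $\Gamma(\nu)\le M\,\Gamma(\nu')$.
4. If a probability measure on $\mathbb R^n$ has density $e^{-U}$ with $U(y)-\frac\kappa2\|y\|_2^2$ convex and $\kappa>0$, then $\mathrm{Var}\,\varphi\le\kappa^{-1}\mathbf E\|\nabla\varphi\|_2^2$ for smooth Lipschitz $\varphi$.

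Parts 1 and 2 are the spectral and path coupling bounds (Levin & Peres, 2017). Part 3 is the perturbation principle of Holley & Stroock (1987). Part 4 is due to Brascamp & Lieb (1976).

### 2.2 DUAL SIZE

**Definition 8.** A function $f:\{-1,1\}^n\to\mathbb R$ has *dual size at most $D$* if there are a compact convex set $K\subset\mathbb R^d$, an affine map $g:K\to\mathbb R^n$, and a continuous function $\Phi:K\to[0,D]$ with the following properties.

(a) For each $x$ there is $\lambda\in K$ such that $f(x')\ge f(x)+\langle g(\lambda),x'-x\rangle$ for all $x'\in\{-1,1\}^n$.

(b) Every $K$-valued random variable $\lambda$ satisfies $\mathrm{Var}\,g_j(\lambda)\le\Phi(\mathbf E\lambda)-\mathbf E\Phi(\lambda)$ for each $j$.

The bound $D$ is preserved by fixing coordinates and by adding a linear function to $f$. Applying (b) to two-point distributions shows that the range of each $g_j$ has length at most $2r$, where $r:=\sqrt D$. After moving a linear function from $f$ into the field $y$, we may therefore assume in Sections 4 and 5 that
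$$|g_j|\le r\text{ on }K,\qquad |f(x)-f(x')|\le2r\,|\{j:x_j\ne x'_j\}|.\tag{1}$$

### 2.3 GAUSSIAN OBSERVATIONS

Draw $X\sim\nu_y$ and independent standard Gaussian vectors $N_1,N_2,\dots$, and let
$$Y_k:=y+\sum_{i\le k}(\delta X+\sqrt\delta N_i).$$
By Bayes' rule, the law of $X$ given $Y_0,\dots,Y_k$ is $\nu_{Y_k}$. Thus $(Y_k)$ is a Markov chain, and
$$\mathbf E[\varphi(Y_{k+1})\mid Y_k]=\frac{H(Z\varphi)(Y_k)}{Z(Y_k)},\qquad\mathbf E\,\varphi(Y_k)=\frac{H^k(Z\varphi)(y)}{Z(y)}.\tag{2}$$
We write $H=H_1\cdots H_n$, where $H_j$ adds the noise in coordinate $j$ only and multiplies by $e^{-\delta/2}$.

In one dimension, let $\rho_t$ be the law of $\xi=\delta X+\sqrt\delta N$, where $X\in\{-1,1\}$ has mean $\tanh t$. Its density with respect to $\mathcal N(0,\delta)$ is
$$e^{\Lambda(t+\xi)-\Lambda(t)-\delta/2}=e^{-\delta/2}(\cosh\xi+\tanh t\,\sinh\xi).\tag{3}$$

**Claim 9.** *Let $\xi\sim\rho_t$ and $w:=\mathrm{Var}\tanh(t+\xi)$. Then*
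$$\mathbf E\,V(t+\xi)=V(t)-w,\qquad w\ge V(t)^2/21.$$
*Moreover, for every real $\theta$,*
$$\mathrm{KL}(\rho_t\|\rho_\theta)\le\tfrac1{16}\,\mathbf E\big(\tanh(\theta+\xi)-\tanh(t+\xi)\big)^2.$$

*Proof.* We have $\mathbf E[X\mid\xi]=\tanh(t+\xi)$, which gives the identity. It also gives $\mathrm{Cov}(\tanh(t+\xi),\xi)=\delta V(t)$. Since $\mathrm{Var}\,\xi\le\delta+\delta^2$, Cauchy–Schwarz yields $w\ge\delta V(t)^2/(1+\delta)=V(t)^2/21$.

Put $d:=\tanh\theta-\tanh t$ and $h(\xi):=\cosh\xi+\tanh\theta\sinh\xi$. Let $\mathbf E_0$ denote expectation under $\mathcal N(0,\delta)$. The average of $1/h(\xi)$ and $1/h(-\xi)$ is at most $\cosh\xi$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(\rho_t\|\rho_\theta)\le d^2e^{-\delta/2}\,\mathbf E_0\frac{\sinh^2\xi}{h(\xi)}\le d^2e^{-\delta/2}\,\mathbf E_0[\sinh^2\xi\cosh\xi]=d^2\,\frac{e^{4\delta}-1}4.$$
On the other hand,
$$\tanh(\theta+\xi)-\tanh(t+\xi)=\frac d{h(\xi)(\cosh\xi+\tanh t\sinh\xi)}.$$
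By (3) and Jensen's inequality, its mean absolute value under $\rho_t$ is $|d|e^{-\delta/2}\mathbf E_0[1/h]\ge|d|e^{-\delta}$. Its mean square is therefore at least $d^2e^{-2\delta}$. Finally, $e^{2\delta}(e^{4\delta}-1)<0.245<1/4$. ☐

## 3 REDUCTION FROM STATISTICAL SIMILARITY TO POTENTIALS OF SMALL DUAL SIZE

*Proof of Proposition 2.* For part 1, let $K$ be the probability simplex on $[m]$, and let $g(\lambda)$ be the $\lambda$-average of the $m$ gradients. Property (a) holds with the point mass at an index attaining the maximum.

Take $\Phi:=2\rho^2\,\mathrm{Ent}$, where $\mathrm{Ent}$ is Shannon entropy in nats. For a random $\lambda$ with mean $\bar\lambda$, Pinsker's inequality gives
$$\mathrm{Var}\,g_j(\lambda)\le\rho^2\,\mathbf E\|\lambda-\bar\lambda\|_1^2\le2\rho^2\,\mathbf E\,\mathrm{KL}(\lambda\|\bar\lambda)=\Phi(\bar\lambda)-\mathbf E\Phi(\lambda).$$

For part 2, each $-\ln P_i(x)$ is affine on $\{-1,1\}^n$, and its coefficient of $x_j$ is $-\frac12\ln\frac{p_{i,j}}{1-p_{i,j}}$. Apply part 1 with $\rho=C/4$.

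For part 3, take $K$ to be the unit ball, which contains all subgradients of $h$. Put $g_j(\lambda):=\langle\lambda,v_j\rangle$ and $\Phi(\lambda):=\rho^2(1-\|\lambda\|_2^2)$. Then
$$\mathrm{Var}\,g_j(\lambda)\le\rho^2\,\mathbf E\|\lambda-\bar\lambda\|_2^2=\Phi(\bar\lambda)-\mathbf E\Phi(\lambda).\qquad☐$$

## 4 SMOOTHING THE PARTITION FUNCTION

This section establishes Proposition 3. We define upper bounds, called certificates, that control the weights of all subcubes at once. A certificate can be moved to another field at quadratic cost, which will give the curvature bound. Certificates at different fields can be averaged, which will give $e^W\le He^W$.

### 4.1 CERTIFICATES

For a partial assignment $\sigma\in\{-1,1,*\}^n$, let $Z(y,\sigma)$ be the sum of $e^{\langle y,x\rangle-f(x)}$ over the $x$ that agree with $\sigma$. Put $\tau:=1/100$. For $a\in\{0,\tau,2\tau\}$, $t\in\mathbb R$, $x\in\{-1,1\}$, and $s,z\ge0$, define
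$$\psi_a(t):=V(t)-aV(t)^2,\qquad A_a(t,x,s,z):=tx-\Lambda(t)+\frac{\psi_a(t)}{s+4}+sz.$$
Here $tx-\Lambda(t)$ is the log-probability of $x$ for a single spin in field $t$. The other two terms are an allowance for error. Their infimum over $s$ satisfies
$$\kappa_a(t,z):=\inf_{s\ge0}\Big(\frac{\psi_a(t)}{s+4}+sz\Big)\le2\sqrt{V(t)z}.\tag{4}$$

Differentiation gives
$$\psi_a''=4V-6V^2-a(16V^2-20V^3)\le4V,\qquad|(\ln\psi_a)'|=2|\tanh t|\,\frac{1-2aV}{1-aV}\le2.\tag{5}$$
In particular, **$A_a$ is jointly concave in $(t,z)$.**

**Definition 10.** Let $a\in\{\tau,2\tau\}^n$. A *certificate of type $a$ at $y$* is a triple $(c,\lambda,z)\in\mathbb R\times K\times[0,\infty)^n$ such that
$$\ln Z(y,\sigma)\le c+405\,\Phi(\lambda)-200\sum_kz_k+\sum_{k:\sigma_k\ne*}A_{a_k}\big(y_k-g_k(\lambda),\sigma_k,s_k,z_k\big)\tag{6}$$
for all $\sigma$ and all $s\in[0,\infty)^n$. Let $U_a(y)$ be the infimum of $c$ over these certificates.

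**Claim 11.** *Let $\zeta(y):=\sum_j\ln(1+e^{2r-2|y_j|})$. Then*
$$\ln Z-405D\le U_a\le\ln Z+\zeta.$$
*The infimum defining $U_a(y)$ is attained. An optimal certificate can be chosen as a Borel function of $y$, with $z$ bounded.*

*Proof.* The empty assignment in (6) gives
$$0\le200\sum_kz_k\le c+405D-\ln Z(y),\tag{7}$$
and hence the lower bound.

For the upper bound, choose $x\in\{-1,1\}^n$ with $x_jy_j=|y_j|$ for all $j$, and take $\lambda$ from Definition 8(a). Put $t:=y-g(\lambda)$ and
$$c:=-f(x)+\langle g(\lambda),x\rangle+\sum_j\Lambda(t_j).$$
Replacing $f$ by its affine minorant at $x$ shows that
$$\ln Z(y,\sigma)\le c+\sum_{k:\sigma_k\ne*}(t_k\sigma_k-\Lambda(t_k)).$$
So $(c,\lambda,0)$ is a certificate of every type. Since $\ln Z(y)\ge\langle y,x\rangle-f(x)$, we get $c-\ln Z(y)\le\sum_j\ln(1+e^{-2t_jx_j})\le\zeta(y)$.

The set of tuples $(y,c,\lambda,z)$ satisfying (6) is closed. By (7), it becomes compact when $y$ is restricted to a compact set and $c$ is bounded above. Thus the infimum is attained and $U_a$ is lower semicontinuous. The optimal certificates form a Borel set with nonempty compact sections over $y$, and such a set has a Borel selection (Kechris, 1995, Theorem 18.18). Boundedness of $z$ follows from (7), since $\zeta$ is bounded. ☐

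When $\sigma_j=*$, write $\sigma^x$ for the assignment obtained by setting coordinate $j$ to $x$. The next lemma uses a small part of $z_j$ to control the conditional mean of that coordinate.

**Lemma 12.** *Let $(c,\lambda,z)$ be a certificate of type $a$ at $y$. Fix $j$, an assignment $\sigma$ with $\sigma_j=*$, and numbers $s_k\ge0$ for $k\ne j$. Put*
$$t:=y_j-g_j(\lambda),\qquad\tilde z_j:=(1-\tau V(t))z_j.$$
*Let $R$ be the right side of (6) at $\sigma$, with $\tilde z_j$ in place of $z_j$. Let $\mu$ be the mean of $x_j$ under $\nu_y$ conditioned on $\sigma$. Then, for all $x\in\{-1,1\}$ and $s\ge0$,*
$$\ln Z(y,\sigma)\le R-\tfrac18(\mu-\tanh t)^2,\tag{8}$$
$$\ln Z(y,\sigma^x)\le R-2V(t)z_j+A_{a_j-\tau}(t,x,s,\tilde z_j).\tag{9}$$

*Proof.* Write $V=V(t)$. The original right side of (6) at $\sigma$ is $R-2Vz_j$.

For (9), apply (6) to $\sigma^x$ with $s_j:=(1-\tau V)s$. Then $s_jz_j=s\tilde z_j$, and
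$$\frac{\psi_{a_j}(t)}{s_j+4}\le\frac{\psi_{a_j}(t)}{(1-\tau V)(s+4)}\le\frac{\psi_{a_j-\tau}(t)}{s+4},$$
because $1-a_jV\le(1-\tau V)(1-(a_j-\tau)V)$.

For (8), let $G:=R-2Vz_j-\ln Z(y,\sigma)\ge0$ and $\kappa:=\kappa_{a_j}(t,z_j)$. Put $p(x):=(1+x\mu)/2$ and $q(x):=(1+x\tanh t)/2$. Inequality (6) at $\sigma^x$, optimized over $s_j$, says that $q(x)\ge p(x)e^{-G-\kappa}$.

Choose $x$ with $d:=p(x)-q(x)\ge0$. Then $d\le\min(1,G+\kappa)$, so
$$d^2\le G+d\kappa\le G+(d^2+\kappa^2)/2.$$
By (4), $G\ge d^2/2-2Vz_j$. Since $d=|\mu-\tanh t|/2$, this is (8). ☐

### 4.2 MOVING AND AVERAGING CERTIFICATES

Fix $j$. In this subsection $a^-$ and $a^+$ are types that agree outside coordinate $j$, with $a^-_j=\tau$ and $a^+_j=2\tau$.

**Lemma 13 (Moving).** *Let $(c,\lambda,z)$ be a certificate of type $a^+$ at $y$, and let $t:=y_j-g_j(\lambda)$. For every real $h$ there is a certificate of type $a^-$ at $y+h\mathbf e_j$ of the form*
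$$\big(c+h\tanh t+\tfrac52h^2,\ \lambda,\ \tilde z\big).$$

*Proof.* Obtain $\tilde z$ by replacing $z_j$ with $\tilde z_j$, and use the notation of Lemma 12. We check (6) at $\sigma$ and at $\sigma^x$.

The second derivative of $\ln Z(y,\sigma)$ in $y_j$ is a conditional variance, so it is at most $1$. By (8),
$$\ln Z(y+h\mathbf e_j,\sigma)\le R-\tfrac18(\mu-\tanh t)^2+\mu h+\tfrac12h^2\le R+h\tanh t+\tfrac52h^2.$$

By (9),
$$\ln Z(y+h\mathbf e_j,\sigma^x)\le R-2V(t)z_j+(t+h)x-\Lambda(t)+\kappa_\tau(t,\tilde z_j).$$
We have $-\Lambda(t)\le-\Lambda(t+h)+h\tanh t+h^2/2$. Also, (5) gives $\kappa_\tau(t+h,\tilde z_j)\ge e^{-2|h|}\kappa_\tau(t,\tilde z_j)$. Hence, by (4),
$$\kappa_\tau(t,\tilde z_j)-\kappa_\tau(t+h,\tilde z_j)\le4|h|\sqrt{V(t)z_j}\le2h^2+2V(t)z_j.$$
Combining these bounds, for every $s\ge0$,
$$\ln Z(y+h\mathbf e_j,\sigma^x)\le R+h\tanh t+\tfrac52h^2+A_\tau(t+h,x,s,\tilde z_j).\qquad☐$$

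**Lemma 14 (Averaging).** $e^{U_{a^+}}\le H_j\,e^{U_{a^-}}$.

*Proof.* Fix $y$. For $\xi\in\mathbb R$, let $(c^\xi,\lambda^\xi,z^\xi)$ be the optimal certificate of type $a^-$ at $y+\xi\mathbf e_j$ given by Claim 11. That claim also makes all expectations below finite.

*The averaging measure.* The map
$$u\mapsto\mathbf E_{\xi\sim\rho_{y_j-u}}\,g_j(\lambda^\xi)$$
sends $[-r,r]$ into itself. It is continuous because $\rho_t$ is continuous in total variation. Let $u$ be a fixed point, put $t:=y_j-u$, and from now on take $\xi\sim\rho_t$. Define
$$\Delta:=g_j(\lambda^\xi)-u,\qquad v:=\mathbf E\Delta^2,\qquad J:=\mathbf E\Lambda(t+\xi)-\Lambda(t).$$
Then $\mathbf E\Delta=0$. When Lemma 12 is applied to the certificate indexed by $\xi$, its parameter $t$ becomes $t+\xi-\Delta$. Let $\tilde z_j^\xi$ be the value defined there.

*The new certificate.* Put
$$c:=\mathbf Ec^\xi-J,\qquad\lambda:=\mathbf E\lambda^\xi,\qquad z_j:=\mathbf E\tilde z^\xi_j+2v,\qquad z_k:=\mathbf Ez_k^\xi\quad(k\ne j).$$
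Note that $y_j-g_j(\lambda)=t$. By Jensen's inequality and (3),
$$e^c\le\mathbf E\,e^{c^\xi-\Lambda(t+\xi)+\Lambda(t)}=(H_je^{U_{a^-}})(y).$$
It remains to show that $(c,\lambda,z)$ is a certificate of type $a^+$ at $y$.

Fix $\sigma$ with $\sigma_j=*$, and fix $s_k$ for $k\ne j$. Let $R^\xi$ be the quantity $R$ of Lemma 12 for the certificate indexed by $\xi$. Let $\bar R$ be the right side of (6) at $\sigma$ for $(c,\lambda,z)$. Definition 8(b) gives $\mathbf E\Phi(\lambda^\xi)\le\Phi(\lambda)-v$. Together with the concavity of each $A_{a_k}$, this yields
$$\mathbf ER^\xi\le\bar R+J-405v+400v=\bar R+J-5v.\tag{10}$$

*Coordinate $j$ free.* Let $\tanh\theta$ be the mean of $x_j$ under $\nu_y$ conditioned on $\sigma$. Then
$$Z(y+\xi\mathbf e_j,\sigma)=Z(y,\sigma)\,e^{\Lambda(\theta+\xi)-\Lambda(\theta)},$$
and the conditional mean at $y+\xi\mathbf e_j$ is $\tanh(\theta+\xi)$. By (3), (8), and (10),
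$$\begin{aligned}\ln Z(y,\sigma)&=\mathbf E\ln Z(y+\xi\mathbf e_j,\sigma)-J+\mathrm{KL}(\rho_t\|\rho_\theta)\\&\le\bar R-5v-\tfrac18\mathbf E\big(\tanh(\theta+\xi)-\tanh(t+\xi-\Delta)\big)^2+\mathrm{KL}(\rho_t\|\rho_\theta).\end{aligned}$$
Since $\tanh$ is $1$-Lipschitz, Claim 9 gives
$$\mathrm{KL}(\rho_t\|\rho_\theta)\le\tfrac18\mathbf E\big(\tanh(\theta+\xi)-\tanh(t+\xi-\Delta)\big)^2+\tfrac18v.$$
Hence $\ln Z(y,\sigma)\le\bar R$.

*Coordinate $j$ fixed to $x$.* Given $s\ge0$, put $\beta:=1/(s+4)$ and $F:=-\Lambda+\beta V$. We have $\ln Z(y,\sigma^x)=\ln Z(y+\xi\mathbf e_j,\sigma^x)-\xi x$. Apply (9), in which now $a_j-\tau=0$, drop the nonpositive term $-2Vz_j^\xi$, and average:
$$\ln Z(y,\sigma^x)\le\mathbf ER^\xi+tx+\mathbf EF(t+\xi-\Delta)+s\,\mathbf E\tilde z_j^\xi.\tag{11}$$

The function $F$ is concave by (5). Its derivative is $-\tanh-2\beta(\tanh-\tanh^3)$, which is a $\frac32$-Lipschitz function of $\tanh$. With $w$ as in Claim 9, it follows that $\mathrm{Var}\,F'(t+\xi)\le\frac94w$. Using $\mathbf E\Delta=0$, we obtain
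$$\begin{aligned}\mathbf EF(t+\xi-\Delta)&\le\mathbf EF(t+\xi)-\mathbf E[F'(t+\xi)\Delta]\\&\le-\Lambda(t)-J+\beta(V(t)-w)+\tfrac32\sqrt{wv}\\&\le-\Lambda(t)-J+\beta\big(V(t)-\tfrac w2\big)+\tfrac98(s+4)v.\end{aligned}$$
Claim 9 gives $V(t)-w/2\le V(t)-V(t)^2/42\le\psi_{2\tau}(t)$. Substitute these bounds and (10) into (11). Since $\frac92\le5$ and $\frac98\le2$,
$$\ln Z(y,\sigma^x)\le\bar R+tx-\Lambda(t)+\frac{\psi_{2\tau}(t)}{s+4}+sz_j.$$
This is (6) at $\sigma^x$. ☐

### 4.3 PROOF OF PROPOSITION 3

Write $U^-$ and $U^+$ for $U_a$ when all entries of $a$ equal $\tau$ and $2\tau$, respectively. Define
$$W(y):=\inf\Big\{c+\sum_j(y_j-y'_j)\tanh\big(y'_j-g_j(\lambda)\big)+\tfrac52\|y-y'\|_2^2\Big\},$$
where the infimum runs over all $y'$ and all certificates $(c,\lambda,z)$ of type $(2\tau,\dots,2\tau)$ at $y'$.

Taking $y'=y$ gives $W\le U^+$. Applying Lemma 13 once in each coordinate gives $W\ge U^-$. In particular, $W$ is finite and $W\ge\ln Z-405D$.

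The function $W(y)-\frac52\|y\|_2^2$ is an infimum of affine functions, which proves part 2. Applying Lemma 14 once in each coordinate gives
$$e^W\le e^{U^+}\le He^{U^-}\le He^W,$$
which is part 3.

Finally, part 3, Claim 11, and (2) give, for every $k$,
$$e^{W(y)}\le H^k(Ze^\zeta)(y)=Z(y)\,\mathbf E\,e^{\zeta(Y_k)}.$$
Almost surely, every coordinate of $Y_k$ tends to $\pm\infty$. Since $\zeta$ is bounded, the last expectation tends to $1$. Thus $W\le\ln Z$. ☐

## 5 SAMPLING FROM POTENTIALS OF SMALL DUAL SIZE

We prove Theorem 4 in two steps. The first shows that each Gaussian observation costs only a constant factor in variance, apart from a single factor $ne^{O(D)}$.

**Lemma 15.** *For every $y$, every $T\ge1$, and every $\varphi:\{-1,1\}^n\to\mathbb R$,*
$$\mathrm{Var}_{\nu_y}\varphi\le\big(1+n2^Te^{405D}\big)\,\mathbf E\,\mathrm{Var}_{\nu_{Y_T}}\varphi.$$

*Proof.* Consider the Markov kernel $Qu:=H(e^Wu)/H(e^W)$. From a point $y'$, it has density proportional to $\exp(W(y'')-10\|y''-y'\|_2^2)$ in $y''$. By Proposition 3(2), Fact 7(4) applies to it with $\kappa=15$.

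For bounded smooth Lipschitz $u$, differentiation gives $\nabla Qu(y')=20\,\mathrm{Cov}(u(y''),y'')$. Applying Fact 7(4) to $u$ and to linear functions yields
$$\|\nabla Qu\|_2^2\le\tfrac{400}{225}\,Q\|\nabla u\|_2^2.$$
Since $e^W\le He^W$, it follows that
$$e^W\|\nabla Qu\|_2^2\le2H\big(e^W\|\nabla u\|_2^2\big).\tag{12}$$

Define $u_T(y'):=\mathbf E_{\nu_{y'}}\varphi$ and $u_k:=Qu_{k+1}$ for $k<T$. Put $G_k:=e^W\|\nabla u_k\|_2^2$ and $\mathcal V:=\mathbf E\,\mathrm{Var}_{\nu_{Y_T}}\varphi$. We have $\nabla u_T(y')=\mathrm{Cov}_{\nu_{y'}}(\varphi(x),x)$, so
$$G_T(y')\le nZ(y')\,\mathrm{Var}_{\nu_{y'}}\varphi.$$
By (12) and (2),
$$H^kG_k(y)\le2^{T-k}H^TG_T(y)\le2^{T-k}\,nZ(y)\,\mathcal V.\tag{13}$$

Now evaluate these functions along the true process $(Y_k)$. For each $y'$, the bound $Z\le e^{405D}e^W$ and Fact 7(4) give
$$H\big[Z\cdot(u_{k+1}-u_k(y'))^2\big](y')\le\frac{e^{405D}}{15}\,HG_{k+1}(y').$$
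By (2) and (13),
$$\mathbf E\big(u_{k+1}(Y_{k+1})-u_k(Y_k)\big)^2\le\frac{e^{405D}}{15}\,2^{T-k-1}\,n\mathcal V.$$
Sum the increments using the triangle inequality in $L^2$. Since $(\sqrt2-1)^{-2}<15$,
$$\mathrm{Var}\,u_T(Y_T)\le\mathbf E\big(u_T(Y_T)-u_0(y)\big)^2\le n2^Te^{405D}\,\mathcal V.$$
The law of total variance gives $\mathrm{Var}_{\nu_y}\varphi=\mathcal V+\mathrm{Var}\,u_T(Y_T)$, and the lemma follows. ☐

The second step uses the fact that few fields remain small after $O(r+\ln 2n)$ observations.

*Proof of Theorem 4.* Put $B:=r+\ln(2n)$, $T:=\lceil640B\rceil$, and $S:=\{j:|y_j|<B\}$. Let $\hat Y$ agree with $Y_T$ on $S$ and with $y$ elsewhere. The law of $X$ given $\hat Y$ is $\nu_{\hat Y}$. Discarding observations cannot decrease the expected conditional variance, so
$$\mathbf E\,\mathrm{Var}_{\nu_{Y_T}}\varphi\le\mathbf E\,\mathrm{Var}_{\nu_{\hat Y}}\varphi.\tag{14}$$

Let $I:=\{j:|\hat Y_j|<B\}\subseteq S$. Obtain $f'$ from $f$ by replacing the arguments in $I$ with $1$, and let $\nu'(x)\propto e^{\langle\hat Y,x\rangle-f'(x)}$. Under $\nu'$, each coordinate in $I$ is independent of all the others. By (1), every other coordinate disagrees with the sign of its field with conditional probability at most $e^{2r-2B}=1/(4n^2)$. Hence $\Gamma(\nu')\le2$ by Fact 7(2). Since $|f-f'|\le2r|I|$, Fact 7(3) gives
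$$\Gamma(\nu_{\hat Y})\le2e^{4r|I|}.$$

Given $X$, the events $\{j\in I\}$ for $j\in S$ are independent. Since $\delta T\ge32B$, each has probability at most
$$\exp\Big(-\frac{(\delta T-2B)^2}{2\delta T}\Big)\le e^{-\delta T/8}\le\frac{e^{-4r}}n.$$
Therefore $\mathbf E[e^{4r|I|}\mid X]\le(1+1/n)^n\le e$.

Let $\varphi_j:=\mathbf E_{\nu_y}[\varphi\mid x_{-j}]$. As $\varphi_j$ does not depend on $x_j$, we have $\mathcal E_{\nu_{\hat Y}}(\varphi)\le\mathbf E_{\nu_{\hat Y}}\sum_j(\varphi-\varphi_j)^2$. Thus
$$\mathbf E\,\mathrm{Var}_{\nu_{\hat Y}}\varphi\le2\,\mathbf E\Big[e^{4r|I|}\sum_j(\varphi(X)-\varphi_j(X))^2\Big]\le2e\,\mathcal E_{\nu_y}(\varphi).$$
Together with (14) and Lemma 15, this proves
$$\Gamma(\nu_y)\le2e\big(1+n2^Te^{405D}\big)\le(2n)^{O(1)}e^{O(D)}.\tag{15}$$
☐

## 6 ESTIMATING STATISTICAL SIMILARITY

### 6.1 THE APPROXIMATION SCHEME

*Proof of Theorem 1.* Let $\nu(x):=\min_iP_i(x)/s(P_1,\dots,P_m)$. By Proposition 2 and Theorem 4, $\nu$ and all its restrictions to subcubes have relaxation time at most $(2n)^{O(1)}m^{O(C^2)}$. Their point probabilities are at least $2^{-n(\ell+1)}$. A Glauber step takes $m\cdot\mathrm{poly}(n,\ell)$ time. By Fact 7(1), each of these distributions can be sampled within total variation error $\eta$ in time $\mathrm{poly}(n,\ell,\ln(1/\eta))\,m^{O(1+C^2)}$.

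We now use the reduction from counting to sampling of Jerrum et al. (1986). Having chosen $x_1,\dots,x_{j-1}$, draw $M=O(n^2\varepsilon^{-2}\ln(2n))$ samples conditioned on these values. Let $x_j$ be the more frequent value of coordinate $j$, and let $\hat p_j\ge1/2$ be its frequency.

Take $\eta:=1/(20nM)$. By Hoeffding's inequality, with probability at least $3/4$ every $\hat p_j$ is within $\varepsilon/(10n)$ of $\nu(x_j\mid x_1,\dots,x_{j-1})$. In that event $\prod_j\hat p_j$ is within a factor $1+\varepsilon$ of $\nu(x)$. We output $\min_iP_i(x)/\prod_j\hat p_j$. ☐

### 6.2 THE MATCHING LOWER BOUND

Randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that, for some constant fraction, randomized algorithms need time $2^{\Omega(N)}$ to distinguish satisfiable formulas from those in which every assignment violates that fraction of the clauses. Without the bound on the number of clauses, the gap problem is NP-hard by the PCP theorem (Arora et al., 1998).

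*Proof of Theorem 5.* We first turn a formula into a homogeneous linear system over $\{-1,1\}$. A clause with literals $l_1,l_2,l_3$ becomes
$$l_1+l_2+l_3+z+z'-x_0=0,$$
where $z,z'$ are new variables and $x_0$ is shared by all clauses. Negating all variables preserves the system, so we may take $x_0=1$. The equation can then be satisfied by a choice of $z,z'$ exactly when the clause is true.

Next apply the expander replacement of Papadimitriou & Yannakakis (1991). Each occurrence of a variable receives its own copy, and the copies are equated along a bounded-degree expander. We obtain a matrix $A\in\{-1,0,1\}^{k\times n}$ with at most $\Delta$ nonzero entries per row and column, where $n$ and $k$ are linear in the number of clauses. In the satisfiable case, $Ax=0$ for some $x\in\{-1,1\}^n$. In the other case, $\|Ax\|_1\ge\eta n$ for all such $x$. Here $\Delta$ and $\eta>0$ are constants, and implied constants below may depend on them but not on $C$.

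*The distributions.* Suppose $C\ge C_0$ and $n\ge C_1C^2$, for sufficiently large constants $C_0,C_1$. Choose $\beta\in[C/(8\Delta),C/(4\Delta)]$ with $e^{2\beta}$ an integer. For $w\in\{-1,1\}^k$, let
$$P_w(x):=e^{\beta\langle w,Ax\rangle-L(w)},\qquad L(w):=\sum_j\Lambda\big(\beta(A^\top w)_j\big).$$
These are product distributions of spread at most $C$, with rational parameters of $O(C)$ bits. Let $\bar L$ be the mean of $L(w)$ for uniform $w$. It is efficiently computable, since each summand involves at most $\Delta$ signs.

*Covering the cube.* Suppose $\|Ax\|_1\ge\eta n$. Call $w$ *good for $x$* if
$$|L(w)-\bar L|\le n/2\quad\text{and}\quad\beta\langle w,Ax\rangle\le-5n.$$
Put $\theta:=6/(\beta\eta)\le1$. Let $\mu$ be the product law on $w$ with means $-\theta\,\mathrm{sign}((Ax)_i)$. Under $\mu$, the mean of $\beta\langle w,Ax\rangle$ is at most $-6n$.

Each summand of $L$ is an even function of at most $\Delta$ signs, bounded by $C$. Its Fourier expansion has no linear terms. Therefore
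$$|\mathbf E_\mu L-\bar L|\le2^\Delta C\theta^2n\le n/4.$$
Flipping one sign changes $L(w)$ and $\beta\langle w,Ax\rangle$ by at most $C/2$ each, so both have variance $O(C^2n)$. By Chebyshev's inequality, $w$ is good with $\mu$-probability at least $1/2$.

Let $q$ be the probability that a uniform $w$ is good. By data processing,
$$\tfrac12\ln(1/q)-\ln2\le\mathrm{KL}(\mu\|\mathrm{uniform})\le\theta^2k.$$
Hence $q\ge\frac14e^{-cn/C^2}$ for a constant $c$.

*The reduction.* Draw $\lceil4ne^{cn/C^2}\rceil$ uniform vectors $w$. Evaluate $L$ numerically, so as to keep all those with $|L(w)-\bar L|\le n/2$ and none with $|L(w)-\bar L|>n$. If none is kept, answer "satisfiable". Otherwise let $s$ be the similarity of the kept distributions.

In the satisfiable case, a solution of $Ax=0$ shows that $s\ge e^{-\bar L-n}$. In the other case, with probability at least $1-2^ne^{-n}$, every $x$ has a good vector among those drawn. Then
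$$s\le2^ne^{-\bar L-9n/2}\le e^{-\bar L-3n}.$$
A factor-$2$ approximation distinguishes the two cases.

For fixed $C$ with $\alpha C^2\ge1$, the algorithm in the statement would solve the gap problem in time $\mathrm{poly}(n)\,e^{c\alpha n}$. Choosing $\alpha$ small, and then $C_0\ge\alpha^{-1/2}$, contradicts Gap-ETH.

Finally, for $C=\sqrt{n/C_1}$ the reduction draws $O(n)$ vectors and runs in polynomial time. An FPRAS for unrestricted spread would thus give $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$. ☐

## 7 COUNTING MULTIDIMENSIONAL MASKEDKNAPSACK SOLUTIONS

We replace the constraints by a convex penalty. Theorem 4 is used twice: to sample from the penalized measure, and to show that this measure gives enough weight to true solutions.

*Proof of Theorem 6.* Discard constraints whose weights are all zero, and let
$$v(x):=\max_i\frac{\sum_ja_{i,j}(x_j\oplus u_{i,j})-b_i}{\max_ja_{i,j}}.$$
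The solution set is $S=\{x:v(x)\le0\}$. Flipping a coordinate changes $v$ by at most $1$.

If $n\le2\gamma^{-2}\ln m$, enumerate the cube. Otherwise, round the fractional point in the definition of slack independently in each coordinate. By Hoeffding's inequality, the result has $v>-\gamma n/2$ with probability at most $me^{-\gamma^2n/2}<1$. So some point of the cube has $v\le-\gamma n/2$.

Put $\beta_1:=2/\gamma$. Let $\nu\propto e^{-\beta_1\max(v,0)}$, with normalizing constant $Z^+$. For $0\le\beta\le\beta_1$, let $\pi_\beta\propto e^{-\beta v}$, with normalizing constant $Z_\beta$. By Proposition 2(1) and Theorem 4, all these measures have Poincaré constant at most some $\Gamma=(2n)^{O(1)}m^{O(1/\gamma^2)}$. We claim that
$$Z^+\le(2+4n\Gamma e^{\beta_1})\,|S|.\tag{16}$$

If $\pi_0(S)\ge1/2$, then $Z^+\le2^n\le2|S|$. Suppose instead that $\pi_0(S)<1/2$. At $\beta=\beta_1$, the point found above has weight at least $e^n$, while the complement of $S$ has weight at most $2^n$. By continuity, $\pi_\beta(S)=1/2$ for some $\beta\le\beta_1$.

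Every point of $S$ with a neighbor outside $S$ has $v>-1$. The Poincaré inequality for the indicator of $S$ therefore gives
$$\tfrac14\le\Gamma n\,\pi_\beta(-1<v\le0)\le\Gamma n\,e^{\beta}|S|/Z_\beta.$$
Since $Z^+\le|S|+Z_\beta$, this proves (16).

We have $0\le\max(v,0)\le n$, so $\ln(1/\min\nu)=O(n/\gamma)$. As in Section 6.1, we can sample from $\nu$ and estimate $Z^+$, evaluating exponentials to polynomially many bits. By (16), $O(n\Gamma e^{\beta_1}\varepsilon^{-2})$ further samples estimate $\nu(S)$ to relative error $O(\varepsilon)$. The product of the two estimates approximates $|S|=Z^+\nu(S)$. Rescaling $\varepsilon$ and taking medians gives the stated guarantee. ☐

## 8 CONCLUSION

For product distributions of spread $C$, estimating similarity takes time polynomial in their number. Under Gap-ETH, the optimal exponent grows as $\Theta(C^2)$. The mixing theorem behind this result also applies to systems of linear constraints with slack and to convex Lipschitz functions of sums of bounded vectors.

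The absolute constants in (15) are large, and we have not tried to optimize them. It remains open whether the relaxation time is $n\,e^{O(D)}$ and whether Theorem 1 can be derandomized. It would also be interesting to extend the certificates to larger alphabets.

## REFERENCES

N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. arXiv:2307.10466, 2023.

Anonymous. Estimating statistical similarity between product distributions. Manuscript under double-blind review, n.d.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, 1985.

A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran. Algorithms and hardness for estimating statistical similarity. arXiv:2502.10527, 2025.

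A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22, 1976.

Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. In *Proc. of FOCS*, 2022.

E. Davies, H. Lee, J. S. Sandhu, and J. Shi. Weak Poincaré inequalities via approximate stochastic localization: Application to sampling the Sherrington–Kirkpatrick model. arXiv:2607.08160, 2026.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, TR16-128, 2016.

M. Dyer. Approximate counting by dynamic programming. In *Proc. of STOC*, 2003.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

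R. Eldan and O. Shamir. Log concavity and concentration of Lipschitz functions on the Boolean hypercube. arXiv:2007.13108, 2020.

W. Feng, Y. Fu, M. Yang, and A. Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

P. Gopalan, A. Klivans, and R. Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. *ECCC*, TR10-133, 2010.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1987.

M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 43, 1986.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *Proc. of COLT*, 2022.

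D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

A. Makur and J. Singh. Doeblin coefficients and related measures. arXiv:2309.08475, 2023.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *Proc. of ICALP*, 2017.

B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.*, 34(1), 2004.

A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.*, 26, 2013.

C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.

## A PSEUDOCODE

**Algorithm 1** The approximation scheme of Theorem 1.

```
Require: Product distributions P_1, ..., P_m on {-1,1}^n and an accuracy ε.
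Ensure:  With probability at least 3/4, the output is within a factor 1+ε
         of s(P_1, ..., P_m).

C ← the spread of P_1, ..., P_m
Γ ← the bound in (15) for D = C² (ln m) / 8
M ← ⌈50 n² ε⁻² ln(20n)⌉
L ← ⌈n Γ (n(ℓ+1) + ln(20nM))⌉
for j ← 1, ..., n do
    Draw M independent samples. For each one, run L steps of Glauber
        dynamics with weights min_i P_i(·) on coordinates j, ..., n,
        holding x_1, ..., x_{j-1} fixed.
    x_j ← the more frequent value of coordinate j
    p_j ← the frequency of that value
end for
return min_i P_i(x) / (p_1 ⋯ p_n)
```
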